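\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\TOP}{\mathsf{TOP}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\hw}{\hat w}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{A Strict Sample Hierarchy for Online Combinatorial Allocations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online combinatorial allocation with samples, $n$ buyers with independent valuations arrive in a fixed order, and the algorithm knows each distribution only through a few draws. D\"utting, Kesselheim, Lucier, Reiffenh\"auser, and Singla showed that a $k$-sample algorithm can be converted into a single-sample algorithm at a loss of $k+1$, provided that its guarantee is \emph{pointwise}, that is, holds in the Game of Googol. We ask whether the proviso or the loss can be removed. We consider markets in which each buyer has her own known class of valuations, which includes the zero valuation.

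Our first main result is that the proviso is needed, and that sample sizes form a strict hierarchy. For every $k\ge2$ and all large $n$, there is a market in which $k$ independent samples per buyer give a $330$-competitive algorithm for all product distributions, while every algorithm with $k-1$ samples has ratio $(\log n)^{\Omega(1/\log k)}$. We also show that for fixed $k$ such a gap is never more than polylogarithmic in $n$. Our second main result is that the loss is needed too: passing from $k$ to $t<k$ samples in the Game of Googol costs a factor $\Theta(k/t)$ in the worst case. Our examples use valuations with complementarities over a very large set of items, and our algorithms for them are not computationally efficient.
\end{abstract}

\section{Introduction}

In online combinatorial allocation, buyers arrive one at a time and each must immediately be given a bundle of the remaining items. The valuation of buyer $i$ is drawn independently from a distribution $D_i$. A prophet inequality compares the expected welfare of an online algorithm with that of the best allocation in hindsight. Following Azar, Kleinberg, and Weinberg \cite{AKW14}, we assume that the algorithm sees only a few samples from each $D_i$.

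A single sample has proved to be remarkably powerful. It achieves the optimal ratio of $2$ for one item \cite{RWW20}, for matroids \cite{ABHM26}, and for XOS buyers \cite{CZ26,KN26}. It also achieves a constant ratio for subadditive buyers \cite{CD26}.

A general reason to expect this was given by D\"utting, Kesselheim, Lucier, Reiffenh\"auser, and Singla \cite{DKL24}, who obtained the first constant single-sample guarantee for XOS buyers. They designed a two-sample algorithm and then applied a reduction from $k$ samples to one, which loses a factor $k+1$ \cite[Section~3.5]{DKL24}. The reduction needs nothing from the valuations except that zero is one of them. It does need the original guarantee to be \emph{pointwise}: it must hold when an adversary fixes $k+1$ valuations per buyer and a random permutation decides which one is real. Their constant for XOS buyers has since been improved to the optimum. This paper is about the limits of their reduction.

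\begin{quote}
\emph{Is a constant number of independent samples always worth only a constant factor more than one sample? For pointwise guarantees, must the loss grow linearly with the number of samples?}
\end{quote}

We answer both questions for \emph{markets}, in which buyer $i$ has a known class $\cV_i$ of possible valuations that contains zero. A guarantee in a market must hold for all product distributions supported on these classes.

\begin{enumerate}
\item \emph{Independent Samples:} For every $k\ge2$, the $k$-th sample can make the difference between a constant and an unbounded competitive ratio. For fixed $k$, the gap can be a power of $\log n$, and it is never more than a power of $\log n$.
\item \emph{Game of Googol:} The loss of $k+1$ is optimal up to a constant. More generally, going from $k$ samples to $t<k$ costs $\Theta(k/t)$ in the worst case.
\end{enumerate}

\subsection{Padding with Zeros and Secret Sharing}

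The reduction of \cite{DKL24} takes one valuation of each buyer and pads it with $k$ zeros. A random ordering of these $k+1$ valuations is a legal input in the Game of Googol. It is not distributed as $k+1$ independent draws, because those are sometimes nonzero in several positions. Any separation must exploit such repetitions.

A natural attempt is threshold secret sharing \cite{Sha79}. Each draw of a buyer carries one share of her secret, any $k$ shares reveal the secret, and the algorithm can serve her only if it has guessed the secret in advance. Then $k-1$ samples are useless. However, $k$ samples must work for \emph{every} distribution, and this fails for two reasons.

\head{Mixing.} The distribution could use a fresh secret in every draw. Then no number of samples helps, while the prophet is unaffected.

\head{Dilution.} Each draw could be replaced by zero with probability $1-q$. The prophet then serves a $q$ fraction of the buyers. Only a $q^{k+1}$ fraction have both a nonzero value and $k$ visible shares.

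\subsection{Independent Samples}

Our first result overcomes both obstacles. All logarithms without a stated base are binary.

\begin{theorem}\label{thm:hierarchy}
For every $k\ge2$ and all sufficiently large $n$, there is a market with $n$ buyers in which
\begin{enumerate}
\item[(i)] some algorithm with $k$ independent samples per buyer is $330$-competitive, and
\item[(ii)] every algorithm with $k-1$ independent samples per buyer has competitive ratio at least $\frac14(\log n)^{1/(6\log(2k+2))}$.
\end{enumerate}
Both statements hold for every fixed arrival order.
\end{theorem}

In particular, without the pointwise assumption, even the loss from two samples to one is unbounded. The classes in our markets are closed under nonnegative scaling, so part~(i) covers unbounded values. The classes differ between buyers, and the number of items is finite but very large. The valuations have complementarities, which is unavoidable by the subadditive result of \cite{CD26}. We make no claims about running time.

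The gap in Theorem~\ref{thm:hierarchy} is a power of $\log n$, and only the exponent can be improved.

\begin{theorem}\label{thm:polylog}
Let $\alpha\ge2$. If a market with $n\ge2$ buyers has an $\alpha$-competitive algorithm with $k$ independent samples, then it has a $6k\alpha(\log n)^{\log\alpha}$-competitive single-sample algorithm for the same arrival order.
\end{theorem}

The proof of Theorem~\ref{thm:hierarchy} has three ingredients.

\head{Orthogonality Against Mixing.} Each buyer holds a vector in dimension $2k+1$ for each other buyer. Two buyers conflict unless their vectors for each other are orthogonal, and a feasible allocation may contain only few conflicts. Two orthogonal subspaces can both have dimension $k$, in which case $k-1$ samples do not predict the next vector. They cannot both have dimension $k+1$. So if independent buyers rarely conflict, then $k$ samples predict many of them. Mixing now hurts the prophet as well.

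\head{Random Routes Against Dilution.} The served buyers must also lie on a path, or \emph{route}, in one of many random trees. The trees come in levels. Moving up one level halves the length of the routes, but lets an online walk succeed on a far sparser set of buyers. The algorithm may either commit to a route in advance, or choose its route online and serve only buyers whose vectors it predicted. We show that the value of any route has two parts. One lies on a short list of routes, and committing recovers it. The other is large only if valuable buyers are plentiful, and then the few predictable ones suffice at a higher level.

\head{Sparse Containers.} The algorithm must also learn how to avoid conflicts. It picks a few sample bids and discards everything that conflicts with them. A potential argument shows that this can remove almost all conflicts while retaining almost all of the optimum. Higher levels have larger conflict budgets, which absorb the error.

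\subsection{Game of Googol}

Our second result determines the loss for pointwise guarantees up to a constant.

\begin{theorem}\label{thm:googol}
Let $1\le t<k$.
\begin{enumerate}
\item[(i)] In every market, an $\alpha$-competitive pointwise $k$-sample algorithm yields an $\alpha(k+1)/t$-competitive pointwise $t$-sample algorithm.
\item[(ii)] There is a market with an $82$-competitive pointwise $k$-sample algorithm in which every $t$-sample algorithm, pointwise or not, has competitive ratio at least $(k+1)/(20t)$.
\end{enumerate}
\end{theorem}

Part~(i) is the argument of \cite{DKL24} with $t$ in place of $1$. The new statement is part~(ii). It uses the orthogonality construction without the trees.

\subsection{Further Related Work}

\noindent\textbf{Reductions Between Models.} Order-oblivious secretary algorithms give single-sample prophet inequalities \cite{AKW14}, and the converse holds up to constants for pointwise guarantees \cite{CDF22}. The pointwise model appears in \cite{CCES20,RWW20,KNR22,CDF22}, and its $k$-sample form in \cite{DKL24}. For matroids, Abdi, Banihashem, Hajiaghayi, and Mittal \cite{ABHM26} turn any single-sample algorithm into a secretary algorithm, a reduction whose existence is credited to Wenzheng Li. They activate values with probability $q$ and charge the selections that cannot be implemented to events of probability $q^2$. Our proof of Theorem~\ref{thm:polylog} iterates this idea over $\log\log n$ scales.

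\head{When More Samples Help.} For truthful XOS auctions with a known order, Rubinstein and Singla \cite{RS26} obtain ratio $2+\epsilon$ from $O(\log\log m)$ samples and ratio $O(\log\log m)$ from one, where $m$ is the number of items. Dughmi, Livanos, and Nuti \cite{DLN26} show that two samples, but not one, give the optimal constant for single-item online contention resolution. D\"utting, Feldman, and Molina \cite{DFM26} give impossibility results for fairness objectives. We know of no earlier welfare problem in which the ratios for $k-1\ge1$ and $k$ samples differ by an unbounded factor.

\head{Techniques.} Our container argument is in the spirit of Kleitman and Winston \cite{KW82}. The routes form a random tree code \cite{Sch96} with a list-recovery property \cite{GI01}. Our union bounds follow the sample compression method \cite{LW86}. We prove the versions that we need.

\section{Preliminaries}

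\noindent\textbf{Markets.} A market consists of a finite set $M$ of items, buyers $[n]$, and for each buyer a class $\cV_i$ of monotone valuations $v:2^M\to\mathbb R_+$ with $v(\emptyset)=0$. Each class contains the zero valuation. Algorithms know the market. The arrival order is fixed before anything is drawn. The algorithms for our examples do not need to know it, and our lower bounds hold even if it is known.

\head{Competitive Ratio.} A $k$-sample algorithm receives $k$ independent draws from each $D_i$, and then sees independent real valuations online. It is $\alpha$-competitive if $\E[\ALG]\ge\E[\OPT]/\alpha$ whenever each $D_i$ is supported on $\cV_i$ and $\E[\OPT]<\infty$.

\head{Game of Googol.} An adversary chooses $k+1$ \emph{faces} from $\cV_i$ for each buyer. Independently for each buyer, a uniform permutation assigns them to the $k$ samples and the real valuation. A guarantee that holds for all choices of faces is \emph{pointwise}. It implies the same guarantee for independent samples. We use one published prophet inequality.

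\begin{theorem}[\cite{RWW20}]\label{thm:rww}
For a single item and any arrival order, accepting the first value above the largest sample is a pointwise $2$-competitive single-sample algorithm. Ties are broken by independent random tags.
\end{theorem}

\head{Selection with Plans.} We describe our markets in the following language. An \emph{element} is a pair $(i,x)$ of a buyer and a type from a finite set. A \emph{bid} $e$ is an element together with a weight $w(e)\ge0$. Bids of weight zero have a fixed default type. A \emph{plan} is a downward-closed family of sets of elements, where each set has at most one element per buyer.

Fix a finite collection of plans such that every singleton belongs to some plan. Each buyer presents one bid, which the algorithm accepts or rejects at once. No later than its first acceptance, the algorithm must name a plan, and the accepted set must belong to that plan. Its welfare is the accepted weight. The prophet chooses a plan in hindsight.

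\begin{lemma}\label{lem:encoding}
For every such selection problem there is a market in which the valuations of buyer $i$ correspond bijectively to her bids. The valuation for a bid is its weight times a $0/1$ function determined by its element. The offline optima coincide, and online algorithms translate in both directions without loss.
\end{lemma}

The proof is in Appendix~\ref{app:encoding}.

\section{A Strict Hierarchy for Independent Samples}\label{sec:hierarchy}

In this section we construct the market of Theorem~\ref{thm:hierarchy}, show that $k-1$ samples fail, and analyze a $k$-sample algorithm. We then prove Theorem~\ref{thm:polylog}. In the construction $k$ is fixed, and $n$ is sufficiently large in terms of $k$.

\subsection{Conflicts and Forecasts}

Fix an integer $d\ge2$ and a finite field $\F$ with $|\F|\ge2n^3$. A type is a tuple $x=(x_1,\dots,x_n)$ of vectors in $\F^{2d+1}$, and the default type is zero. Elements $(i,x)$ and $(j,y)$ \emph{conflict} if $i\ne j$ and $\langle x_j,y_i\rangle\ne0$, for the standard bilinear form.

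For finite sets $A,B$ of bids or elements, let $c(A,B)$ be the number of conflicting ordered pairs in $A\times B$. We write $c(A)=c(A,A)$ and $c(e,B)=c(\{e\},B)$. Let $N(F)$ be the set of all possible bids that conflict with some member of $F$.

A \emph{forecast} $W$ specifies, for all $i\ne j$, a set $W_{ij}\subseteq\F^{2d+1}$ that is a union of at most $n$ subspaces of dimension at most $d$. It \emph{covers} $(i,x)$ if $x_j\in W_{ij}$ for some $j\ne i$.

\head{The Hard Instance.} Let $q\in(0,1]$. Independently for each $i<j$, choose $(U_{ij},U_{ji})$ uniformly among the pairs of mutually orthogonal $d$-dimensional subspaces. To draw from $D_i$, choose $x_j\in U_{ij}$ uniformly and independently for each $j\ne i$, and set $x_i=0$. Output the bid of type $x$ and weight $1$ with probability $q$, and the zero bid otherwise. For fixed subspaces this is a product distribution, and no two bids ever conflict.

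\begin{lemma}\label{lem:hard}
Run any algorithm with at most $d-1$ samples per buyer on the hard instance. In expectation, also over the subspaces, at most one real bid of positive weight is covered by a forecast that the algorithm fixed before that bid arrived.
\end{lemma}

\begin{proof}
Fix $i\ne j$. Condition on the algorithm's coins, all subspaces except $U_{ij}$, all draws of the other buyers, and the samples of $i$, including any discarded types. This determines the forecast $W$ fixed before $i$ arrives, if there is one.

Given $U_{ji}$, the space $U_{ij}$ is a uniform hyperplane of the $(d+1)$-dimensional space $U_{ji}^\perp$. All hyperplanes that contain the sampled vectors give them the same likelihood. So under our conditioning, $U_{ij}$ is uniform among these hyperplanes. There are more than $|\F|$ of them, since the sampled vectors span at most $d-1$ dimensions.

Let $H$ be one of the subspaces forming $W_{ij}$. Then $U_{ij}=H$ with probability at most $1/|\F|$. Otherwise $U_{ij}\cap H$ is a proper subspace of $U_{ij}$. Hence the real vector $x_j$ lies in $H$ with probability at most $2/|\F|$. Summing over $H$, $i$, and $j$ gives at most $2n^3/|\F|\le1$.
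\end{proof}

For the rest of this section, set $d=k$. The \emph{sample forecast} takes $W_{ij}$ to be the span of the $j$-th components of the $k$ samples of buyer $i$. Consider arbitrary distributions $D_i$ and a fixed set $T$ of bids. Let $\mu(T)$ be the expected number of real bids in $T$. Let $\nu(T)$ be the expected number of real bids in $T$ that the sample forecast covers.

\begin{lemma}\label{lem:predict}
Suppose $\mu(T)=\delta n\ge4$, and $\mu(T\cap N(e))\le\mu(T)/4$ for every $e\in T$. Then
\[
\nu(T)\ge\frac{n}{2(k+1)}\left(\frac{\delta^2}{2}\right)^{(k+1)^2}.
\]
\end{lemma}

\begin{proof}
Let $\chi(e,f)$ indicate that $e,f\in T$ and that they do not conflict. For $i\ne j$, let $\rho_{ij}=\E[\chi(e,f)]$ for independent $e\sim D_i$ and $f\sim D_j$. Put $\rho_{ii}=0$. Then
\[
\sum_{i,j}\rho_{ij}\ge\mu(T)^2-\mu(T)-\mu(T)^2/4\ge\delta^2n^2/2 .
\]
Let $u=k+1$, fix $i\neq j$, and take independent draws $e_1,\dots,e_u\sim D_i$ and $f_1,\dots,f_u\sim D_j$. Two applications of Jensen's inequality give
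\[
\E\Big[\prod_{a,b}\chi(e_a,f_b)\Big]\ge\Big(\E_f\big[(\E_e\,\chi(e,f))^u\big]\Big)^u\ge\rho_{ij}^{u^2}.
\]
Suppose the product equals $1$. Then the $j$-th components of the $e_a$ are orthogonal to the $i$-th components of the $f_b$. Since $2u>2k+1$, one of these two lists is linearly dependent. So one of the $2u$ draws lies in $T$ and is covered by the forecast built from the other $k$ draws of its buyer.

Let $\nu_i$ be the contribution of buyer $i$ to $\nu(T)$. By symmetry among the draws, $\rho_{ij}^{u^2}\le u(\nu_i+\nu_j)$. Summing over all pairs and using convexity gives $n^2(\delta^2/2)^{u^2}\le2un\,\nu(T)$.
\end{proof}

\subsection{Routes and the Market}

\noindent\textbf{Parameters.} Let
\[
K=4(k+1)^2,\quad L=\lfloor\tfrac13\log_K\log n\rfloor,\quad g=2^L,\quad \Gamma=\lceil\log n\rceil^5,\quad r=\Gamma^{12L},\quad R=gr .
\]
Each level $\ell\in\{0,\dots,L\}$ has a route length, a conflict budget, and a branching exponent:
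\[
R_\ell=R/2^\ell,\qquad \eta_\ell=\Gamma^{-3(L-\ell)},\qquad b_\ell=K^\ell\big\lceil\sqrt{\log n}\,\big\rceil .
\]
We repeatedly use that $2\le g\le\log n$, that $R\ge r=\eta_0^{-4}$, and that $b_\ell R_\ell$ increases with $\ell$. We also use $\log R=O((\log\log n)^2)=o(b_0)$ and $b_L=o(\log n)$.

\head{Routes.} Each level $\ell$ has $n^3$ trees. In each tree, mark every nonempty sequence of at most $R_\ell$ distinct buyers independently with probability $p_\ell=2^{b_\ell}/n$. A \emph{route} of the tree is a sequence all of whose nonempty prefixes are marked.

Let $\cP_\ell$ consist of the buyer sets of all contiguous segments, of length at most $R_\ell$, of routes of level at most $\ell$. The empty segment is included. For $\ell<L$, each member of $\cP_\ell$ can be split into two members of $\cP_{\ell+1}$.

\head{Walks.} An input to a \emph{walk} consists of an arrival order, a set $E\subseteq[n]$, a graph on $[n]$, and a threshold $\Delta\in\{0,\dots,n\}$. An arriving buyer is \emph{eligible} if she lies in $E$ and has at most $\Delta$ neighbors among the buyers accepted so far. The walk in a tree of level $\ell$ accepts an eligible buyer if appending her to the accepted sequence gives a route. It stops after $R_\ell$ acceptances.

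\begin{lemma}\label{lem:routes}
The marks can be chosen so that the following hold at every level $\ell$.
\begin{enumerate}
\item[(a)] $|\cP_\ell|\le2^{2b_\ell R_\ell}$.
\item[(b)] Let $\phi:[n]\to\{1,2,\dots\}$ satisfy $\sum_i\phi(i)\le2^{b_0}n$. There is a list $\cL$ of at most $n^2$ sets, each of at most $R$ buyers, such that every $P\in\cP_\ell$ has a subset $P'\in\cL$ with $\prod_{i\in P\setminus P'}\phi(i)\le2^{3b_\ell R_\ell}$.
\item[(c)] For every input, in at least half of the trees of level $\ell$, the walk accepts $R_\ell$ buyers or meets fewer than $8R_\ell/p_\ell$ eligible buyers.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:routes}. We fix such marks from now on.

\head{The Plans.} A set $A$ of elements of distinct buyers \emph{fits} $(\ell,P)$, where $P\in\cP_\ell$, if its buyers lie in $P$ and $c(A)\le\eta_\ell R^2$. There are three kinds of plans.
\begin{itemize}
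\item The \emph{free plan} allows any set of at most $r$ elements of distinct buyers.
\item The \emph{committed plan} $(\ell,P)$ allows the sets that fit $(\ell,P)$.
\item The \emph{forecast plan} $(\ell,W)$ allows the sets that fit $(\ell,P)$ for some $P\in\cP_\ell$ and whose elements are all covered by $W$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:hierarchy}(ii)]
Use the hard instance with $q=1/g$. With probability $1-o(1)$, at least $n/(2g)\ge8R/p_0$ buyers have weight $1$. Apply Lemma~\ref{lem:routes}(c) to these buyers and the empty graph. It gives a level-$0$ route through $R$ of them. There are no conflicts, so $\E[\OPT]\ge(1-o(1))R$.

Now consider an algorithm with $k-1$ samples at the moment it names its plan. The free plan earns at most $r$. A committed plan earns at most $1$ from the current buyer, and at most $qR=r$ in conditional expectation from later buyers. A forecast plan earns at most $1$ plus the number of later covered bids of positive weight. By Lemma~\ref{lem:hard}, $\E[\ALG]\le r+2$.

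A guarantee for every choice of subspaces also holds on average. So the competitive ratio is at least $(1-o(1))R/(r+2)\ge g/2$. Finally, $g\ge\frac12(\log n)^{1/(3\log K)}$ and $\log K=2\log(2k+2)$.
\end{proof}

\subsection{The $k$-Sample Algorithm and Proof Overview}

Let $S=\{S_1,\dots,S_n\}$ be the first sample and $X$ the set of real bids. Let $\tp(S)$ be the sum of the $r$ largest weights in $S$, and let $\TOP=\E[\tp(S)]$.

Let $\theta$ be the $r$-th largest weight in $S$, so that $\E[\theta r]\le\TOP$. Put $\tau_a=\theta/2^a$ for $0\le a\le L$. For a bid of weight at least $\tau_L$, let $\hw(e)$ be the largest $\tau_a$ that is at most $w(e)$. We extend $\hw$ additively to sets. Given $F\subseteq S$, define the \emph{containers}
\[
C_a=\{e:\ w(e)\ge\tau_a\}\setminus N(F),
\]
which are sets of possible bids. Write $C_a[P]$ for the bids in $C_a$ whose buyer lies in $P$.

A \emph{certificate} is a triple $(\ell,P,F)$ with $\ell<L$, $P\in\cP_\ell$, $F\subseteq S$, and $|F|\le1/\eta_\ell$, such that
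\begin{equation}\label{eq:sparse}
c(B)\le\Gamma\eta_\ell|B|^2\qquad\text{for each }B\in\{S\cap C_0,\ \dots,\ S\cap C_L,\ S\cap C_L[P]\}.
\end{equation}
Its value is $\hw(S\cap C_L[P])$. The algorithm selects a certificate $(\ell,P,F)$ of maximum value $V$. If $\theta=0$, we set $V=0$, and Rules~2 and~3 below accept nothing.

An arriving bid $e$ \emph{passes the guard $B$ at scale $m$} if
\[
c(e,B)\le\Gamma^2\eta_\ell\, m\qquad\text{and}\qquad c(e,Q)\le\eta_{\ell+1}R/2,
\]
where $Q$ is the set accepted so far.

\medskip\hrule\medskip
\noindent\textbf{The $k$-Sample Algorithm.} Run Rule 1, 2, or 3 with probability $\frac{222}{330}$, $\frac{4}{330}$, or $\frac{104}{330}$, respectively.
\begin{enumerate}
\item Name the free plan. Assign the buyers independently and uniformly to $r$ groups. In each group, run the algorithm of Theorem~\ref{thm:rww} with the sample $S$.
\item Split $P$ into two members of $\cP_{\ell+1}$, and let $P^*$ be one of them, chosen uniformly. Name the committed plan $(\ell+1,P^*)$. Accept every bid in $C_L[P^*]$ that passes the guard $S\cap C_L[P]$ at scale $R$.
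\item Among the pairs $(a,h)$ with $\ell\le h<L$ and $|S\cap C_a|\ge n/2^{b_h}$, choose one that maximizes $Y=\tau_aR_h$. If there is none, set $Y=0$ and accept nothing. Otherwise name the plan $(h+1,W)$, where $W$ is the sample forecast, and walk in a uniformly random tree of level $h+1$. A buyer is eligible if her bid lies in $C_a$, is covered by $W$, and passes the guard $S\cap C_a$ at scale $|S\cap C_a|$.
\end{enumerate}
\hrule\medskip

Rules 2 and 3 accept at most $R$ bids, so the guard ensures $c(Q)\le\eta_{\ell+1}R^2$. Hence all three rules are feasible. Eligibility in Rule~3 has the form required for a walk, with the conflict graph of the real bids.

\head{Proof Overview:} The analysis consists of two lemmas. The first says that the certificate accounts for the optimum, apart from what the free plan can earn.

\begin{lemma}\label{lem:certificate}
A certificate exists whenever $\theta>0$. Moreover, $\OPT(S)\le2V+3\,\tp(S)$ always holds.
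\end{lemma}

The second says that Rules 2 and 3 recover the value of the certificate. Let $\ALG_1,\ALG_2,\ALG_3$ be the welfare of the three rules, averaged over their internal coins.

\begin{lemma}\label{lem:rules}
$\E[V]\le2\,\E[\ALG_2]+52\,\E[\ALG_3]+17\,\TOP$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hierarchy}(i)]
In Rule 1, each of the $r$ heaviest real bids is the heaviest in its group with probability at least $(1-1/r)^{r-1}\ge1/3$. So Theorem~\ref{thm:rww} gives $\TOP\le6\,\E[\ALG_1]$. Since $S$ and $X$ have the same distribution, the two lemmas give
\begin{align*}
\E[\OPT(X)]&\le37\,\TOP+4\,\E[\ALG_2]+104\,\E[\ALG_3]\\
&\le222\,\E[\ALG_1]+4\,\E[\ALG_2]+104\,\E[\ALG_3].
\end{align*}
The right-hand side is $330$ times the expected welfare of the algorithm.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:certificate}: Sparse Containers}

\begin{claim}\label{cl:container}
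Suppose $\theta>0$, and $A\subseteq S$ fits $(\ell,P)$ with $\ell<L$. Then there is a certificate $(\ell,P,F)$ with $|A\cap N(F)|\le r$.
\end{claim}

\begin{proof}
Write $\eta=\eta_\ell$ and $\kappa=r/((L+2)\ln(n+1))$. Choose $F\subseteq S$ to minimize
\[
\Phi(F)=|A\cap N(F)|+\eta R\,|F|+\kappa\sum_B\ln(1+|B|),
\]
where $B$ ranges over the $L+2$ sets in \eqref{eq:sparse}, which depend on $F$. Since $\Phi(F)\le\Phi(\emptyset)\le r$, we have $|A\cap N(F)|\le r$ and $|F|\le1/\eta$.

Fix a nonempty set $B$ from \eqref{eq:sparse}. Adding a bid $f\in S$ to $F$ increases the first two terms of $\Phi$ by at most $c(f,A)+\eta R$. It decreases the last term by at least $\kappa\,c(f,B)/(1+|B|)$. By minimality,
\[
c(f,B)\le\frac{2|B|}{\kappa}\big(c(f,A)+\eta R\big)\qquad\text{for all }f\in S.
\]
Summing over $f\in A$ gives $c(A,B)\le4\eta R^2|B|/\kappa$. Summing over $f\in B$ then gives
\[
c(B)\le\frac{2|B|}{\kappa}\big(c(A,B)+\eta R|B|\big)\le10(R/\kappa)^2\,\eta|B|^2 .
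\]
Finally, $R/\kappa=g(L+2)\ln(n+1)$, so $10(R/\kappa)^2\le\Gamma$ for large $n$.
\end{proof}

Taking $A=\emptyset$ shows that certificates exist. Now let $A$ be an optimal set for $S$. If $\theta=0$ or $|A|\le r$, then $\OPT(S)\le\tp(S)$. Otherwise $A$ fits some $(\ell,P)$ with $\ell<L$, and we take $F$ from the claim.

Remove three groups of bids from $A$: those in $N(F)$, those heavier than $\theta$, and those lighter than $\tau_L$. The first two groups have at most $r$ bids each. The third has weight at most $R\tau_L=\theta r$. So each group has weight at most $\tp(S)$. Every remaining bid lies in $S\cap C_L[P]$ and satisfies $w(e)\le2\hw(e)$. This proves Lemma~\ref{lem:certificate}. \qed

\subsection{Proof of Lemma~\ref{lem:rules}: Committing vs.\ Forecasting}

The certificate depends on the sample, so we first set up an event that controls all possible certificates together.

A \emph{description} is a triple $(i_0,I,\ell)$ with $i_0\in[n]$, $I\subseteq[n]$, $|I|\le1/\eta_0$, and $\ell<L$. It defines containers by taking $\theta=w(S_{i_0})$ and $F=\{S_i:i\in I\}$. The algorithm's containers arise from one such description. For each description we define the following objects, which are used only in the analysis.

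\head{Costs.} Let $h_a$ be the least $h\in\{\ell,\dots,L-1\}$ with $\mu(C_a)\ge2n/2^{b_h}$, and let $h_a=L$ if there is none. Put $z_a=b_{h_a-1}$ if $h_a>\ell$, and $z_a=0$ otherwise. In both cases $\mu(C_a)2^{z_a}\le2n$.

The \emph{cost} of a bid $e\in C_L$ is $z(e)=z_a$, where $a$ is the least index with $e\in C_a$. Other bids have cost zero. Thus rare bids are expensive. Let $\phi(i)=\lceil\E_{e\sim D_i}[2^{z(e)}]\rceil$. Then
\[
\sum_i\phi(i)\le2n+\sum_a\mu(C_a)2^{z_a}\le(2L+4)n\le2^{b_0}n.
\]
Fix a list $\cL$ and a map $P\mapsto P'$ as in Lemma~\ref{lem:routes}(b), depending only on $\phi$ and $\ell$. Finally, for a set $Q$ of bids let
\[
T_{a,Q}=\big\{e\in C_a:\ \mu(C_a\cap N(e))\le\tfrac12\Gamma^2\eta_\ell\,\mu(C_a),\ \ c(e,Q)\le\tfrac12\eta_{\ell+1}R\big\}.
\]

\head{Typical Descriptions.} A description is \emph{typical} if the following hold for all $a$, all $e\in S\cup X$, and all $Q\subseteq X$ with $|Q|\le R$.
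\begin{enumerate}
\item[(T1)] For $P'\in\cL$ and $T\in\{C_a[P'],\ C_L[P']\cap N(e)\}$, the numbers $|S\cap T|$ and $|X\cap T|$ differ by at most $\eta_0R$.
\item[(T2)] For $T\in\{C_a,\ C_a\cap N(e),\ T_{a,Q}\}$, both $|S\cap T|$ and $|X\cap T|$ are within $n^{2/3}$ of $\mu(T)$. The number of bids in $X\cap T$ covered by the sample forecast is within $n^{2/3}$ of $\nu(T)$.
\item[(T3)] For every $P\in\cP_\ell$, the total cost of the bids $S_i$ with $i\in P\setminus(P'\cup I\cup\{i_0\})$ is at most $6b_\ell R_\ell$.
\end{enumerate}

\begin{claim}\label{cl:typical}
Fix $i_0$ and condition on $S_{i_0}$. With probability at least $1-n^{-2}$, all descriptions that begin with $i_0$ are typical.
\end{claim}

The proof is a union bound and appears in Appendix~\ref{app:typical}. The next claim is deterministic. It shows that a guard rejects few bids.

\begin{claim}\label{cl:guard}
Let $\eta=\eta_\ell$ and $m\ge1$. Let $B,G,Q$ be finite sets of bids with $|B|\le m$, $c(B)\le\Gamma\eta m^2$, and $|Q|\le R$. Suppose $c(e,B)\le\Gamma^2\eta m$ for all $e\in Q$, and $c(e,G)\le c(e,B)+\eta m$ for all $e\in B\cup Q$. Then all but at most $12m/\Gamma$ bids $e\in G$ satisfy
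\[
c(e,B)\le\Gamma^2\eta m/4\qquad\text{and}\qquad c(e,Q)\le\eta_{\ell+1}R/2 .
\]
\end{claim}

\begin{proof}
Summing the last hypothesis over $B$ gives $c(G,B)\le2\Gamma\eta m^2$. Summing it over $Q$ gives $c(G,Q)\le2\Gamma^2\eta mR$. Recall that $\eta_{\ell+1}=\Gamma^3\eta$. By Markov's inequality, at most $8m/\Gamma$ bids violate the first condition and at most $4m/\Gamma$ violate the second.
\end{proof}

For the next three claims, fix all samples and real bids. Assume that $\theta>0$ and that the description of the selected certificate $(\ell,P,F)$ is typical. We split $V$ between the listed part $P'$ and the remainder $P\setminus P'$.

\begin{claim}\label{cl:listed}
$\hw(S\cap C_L[P'])\le2\,\ALG_2+2\theta r$.
\end{claim}

\begin{proof}
Let $B=S\cap C_L[P]$, $G=X\cap C_L[P']$, and $m=R$. For either choice of $P^*$, let $Q$ be the final accepted set. By (T1) and $P'\subseteq P$, every $e\in S\cup X$ has $c(e,G)\le c(e,B)+\eta_0R$. So Claim~\ref{cl:guard} applies.

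The accepted set only grows. Hence all but $12R/\Gamma\le r/2$ of the bids of $G$ with buyer in $P^*$ pass the guard on arrival. Averaging over $P^*$ gives $\ALG_2\ge\hw(G)/2-\theta r/2$.

On $C_L$, the function $\hw$ is a nonnegative combination of the indicators of the sets $C_a$, with coefficients that sum to $\theta$. So (T1) gives $\hw(S\cap C_L[P'])\le\hw(G)+\theta\eta_0R\le\hw(G)+\theta r$.
\end{proof}

\begin{claim}\label{cl:remainder}
$\hw(S\cap C_L[P\setminus P'])\le13Y+14\theta r$.
\end{claim}

\begin{proof}
Let $Y'=\max\{Y,\theta r\}$. We first check that $\tau_aR_{h_a}\le Y'$ for every $a$. If $h_a=L$, this holds because $R_L=r$. If $h_a<L$, then (T2) gives $|S\cap C_a|\ge n/2^{b_{h_a}}$, so Rule~3 considers the pair $(a,h_a)$.

The buyers in $I\cup\{i_0\}$ contribute at most $(1/\eta_0+1)\theta\le\theta r$. Consider any other bid $e\in S\cap C_L[P\setminus P']$, and let $\hw(e)=\tau_a$.

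If $h_a=\ell$, then $\hw(e)\le Y'/R_\ell$. Since $|P|\le R_\ell$, such bids contribute at most $Y'$.

If $h_a>\ell$, then $z_aR_{h_a}=b_{h_a-1}R_{h_a-1}/2\ge b_\ell R_\ell/2$. Therefore
\[
\hw(e)\le\frac{Y'}{R_{h_a}}\le\frac{2Y'z(e)}{b_\ell R_\ell}.
\]
By (T3), such bids contribute at most $12Y'$. The total is at most $13Y'+\theta r$.
\end{proof}

The last claim is the only place where we need all $k$ samples.

\begin{claim}\label{cl:walk}
$Y\le4\,\ALG_3$.
\end{claim}

\begin{proof}
Assume $Y>0$, and let $(a,h)$ be the chosen pair. Put $B=S\cap C_a$, $G=X\cap C_a$, and $m=|B|$. Then $m\ge n/2^{b_h}=n^{1-o(1)}$, so $n^{2/3}=o(\eta_0m)$. By (T2), both $|G|$ and $\mu(C_a)$ equal $(1\pm o(1))m$. Also, for $e\in S\cup X$, both $c(e,B)$ and $c(e,G)$ are within $n^{2/3}$ of $\mu(C_a\cap N(e))$.

Fix any tree of level $h+1$. Let $Q$ be the final set accepted by the walk, and let $T=T_{a,Q}$. Claim~\ref{cl:guard} applies, and the bids of $G$ that satisfy its conclusion lie in $T$. Thus
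\[
\mu(T)\ge|G|-12m/\Gamma-n^{2/3}\ge m/2 .
\]
Since $\eta_\ell\le\Gamma^{-3}$, every $e\in T$ has $\mu(T\cap N(e))\le m/\Gamma\le\mu(T)/4$. Lemma~\ref{lem:predict}, with $\delta\ge2^{-b_h-1}$, gives
\[
\nu(T)\ge\frac{n\,2^{-(2b_h+3)(k+1)^2}}{2(k+1)}\ge2n\,2^{-3(k+1)^2b_h}.
\]
This is $n^{1-o(1)}$. So by (T2), the number of covered bids in $X\cap T$ is at least
\[
n\,2^{-3(k+1)^2b_h}=\frac{2^{(k+1)^2b_h}}{p_{h+1}}\ge\frac{8R}{p_{h+1}}.
\]
Each of these bids has $c(e,B)\le\frac12\Gamma^2\eta_\ell\mu(C_a)+n^{2/3}\le\Gamma^2\eta_\ell m$ and $c(e,Q)\le\eta_{\ell+1}R/2$. So each was eligible on arrival, unless the walk had already stopped.

This holds for every tree, and the input to the walk does not depend on the tree. By Lemma~\ref{lem:routes}(c), the walk accepts $R_{h+1}=R_h/2$ bids in at least half of the trees. Each accepted bid has weight at least $\tau_a$, so $\ALG_3\ge\tau_aR_h/4$.
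\end{proof}

The three claims give $V\le2\,\ALG_2+52\,\ALG_3+16\theta r$ when the selected description is typical. In all cases $V\le R\theta$. By Claim~\ref{cl:typical}, the atypical outcomes contribute at most
\[
R\sum_{i_0}\E[w(S_{i_0})]\,n^{-2}\le\frac Rn\,\TOP\le\TOP
\]
to $\E[V]$. Together with $\E[\theta r]\le\TOP$, this proves Lemma~\ref{lem:rules}. \qed

\subsection{The Gap Is at Most Polylogarithmic}

\begin{proof}[Proof of Theorem~\ref{thm:polylog}]
We prove a pointwise guarantee, so fix two faces for each buyer. Let $f(q)$ be the expected optimum when each real valuation is independently kept with probability $q$ and otherwise replaced by zero. The function $f$ is nondecreasing, and $f(q)\ge qf(1)$.

For $q\le1/k$, define a single-sample algorithm $\mathcal A_q$ as follows. For each buyer, toss $k$ sample coins and one real coin, each showing heads with probability $q$. Let $v_i$ be her sample if some sample coin shows heads, and her real valuation otherwise. Simulate the $k$-sample algorithm, supplying $v_i$ in each position whose coin shows heads and zero in the others. Follow its allocation. This is implementable online, because $v_i$ is needed in advance only when it is the sample.

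The profile $(v_i)$ is independent of the coins and is distributed as the real profile. Given this profile, the simulated input consists of independent draws from distributions that equal $v_i$ with probability $q$ and zero otherwise. So the expected simulated welfare is at least $f(q)/\alpha$.

We collect all of this welfare except from buyers whose real coin and some sample coin both show heads. Each buyer is in this set independently with probability at most $kq^2$. These buyers therefore contribute at most $f(kq^2)$ in expectation, and
\[
f(q)\le\alpha\,\E[\mathcal A_q]+\alpha f(kq^2).
\]
Let $q_s=2^{-2^s}/k$, so that $q_{s+1}=kq_s^2$, and let $J=\lceil\log\log n\rceil$. Then $q_J\le1/n$. Hence $f(q_J)\le\E[\mathcal B]$, where $\mathcal B$ gives all items to a uniformly random buyer. Iterating,
\[
\frac{f(1)}{2k}\le f(q_0)\le\sum_{s<J}\alpha^{s+1}\E[\mathcal A_{q_s}]+\alpha^J\,\E[\mathcal B].
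\]
The coefficients sum to at most $3\alpha^J\le3\alpha(\log n)^{\log\alpha}$. Running one of these algorithms with probability proportional to its coefficient proves the theorem.
\end{proof}

\section{The Optimal Loss in the Game of Googol}

In this section we prove Theorem~\ref{thm:googol}.

\subsection{From $k$ Samples to $t$ Samples}

We follow \cite{DKL24}. For each buyer, independently choose $t$ of the $k+1$ simulated positions uniformly at random. If the real position is not chosen, fill the chosen positions with her $t$ samples. If it is chosen, fill it with her real valuation and fill the others with her first $t-1$ samples. Put zero in all remaining positions.

In both cases, the chosen positions hold a uniformly random ordered selection of $t$ of the $t+1$ faces. The same distribution arises if we discard a random face, add $k+1-t$ zeros, and permute uniformly. So the simulated input is a mixture of legal $k$-sample instances. Each real valuation is retained independently with probability $t/(k+1)$, which preserves at least this fraction of the expected optimum. Part~(i) follows. \qed

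\subsection{A Matching Example}

If $k+1<4t+6$, the claimed lower bound is less than $1$, and a single item suffices. Otherwise let $d=t+1$, and let $g=2^L\ge2$ be the largest power of two that is at most $(k+1)/(2d+1)$. Then $g\ge(k+1)/(10t)$.

Let $n$ be a sufficiently large multiple of $g$. Put $R=n$ and $r=n/g$, and define $\Gamma$, $R_\ell$, and $\eta_\ell$ by the formulas of Section~\ref{sec:hierarchy}. Let $\cP_\ell$ be the partition of $[n]$ into $2^\ell$ intervals of equal length. The market has only the free plan and the forecast plans.

\head{Hardness with $t$ Samples.} Use the hard instance with $q=1$. The real bids fit $(0,[n])$, and in hindsight some forecast covers them all. So $\OPT=n$. By Lemma~\ref{lem:hard}, an algorithm with $t=d-1$ samples earns at most $r+1$ in expectation. Its ratio is at least $g/2\ge(k+1)/(20t)$.

\head{The Pointwise Algorithm.} Select a certificate $(\ell,P,F)$ from the first sample as before. The proofs of Lemma~\ref{lem:certificate} and Claim~\ref{cl:guard} apply unchanged, and Rule~1 is already pointwise.

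Let $W_{ij}$ be the union of the spans of the $j$-th components of all $d$-subsets of the samples of buyer $i$. This is a forecast, since $\binom kd\le n$. Modify Rule~2 so that it names the forecast plan $(\ell+1,W)$ and also rejects uncovered bids. We run Rule~1 with probability $78/82$, and the modified Rule~2 otherwise.

\head{Concentration.} Fix the faces, and regard them as distinct objects even if they are equal as bids. Call a face \emph{lonely} if it is not covered by the forecast built from the other $k$ faces of its buyer. A real bid is uncovered exactly when it is lonely.

Let $\theta$ range over the weights of all faces, $F$ over all sets of at most $1/\eta_0$ faces, $P$ over all intervals in the $\cP_\ell$, and $e$ over all faces. Consider the following sets $T$: the faces in $C_a[P]$, the faces in $C_L[P]\cap N(e)$, and the lonely faces in $C_L[P]$. There are $n^{O(1/\eta_0)}$ such sets, and $1/\eta_0$ is polylogarithmic in $n$. By Hoeffding's inequality and a union bound, with probability at least $1-n^{-2}$,
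\begin{equation}\label{eq:faces}
|S\cap T|\text{ and }|X\cap T|\text{ are within }\eta_0n/2\text{ of }|T|/(k+1)\text{ for all these }T.
\end{equation}
The heaviest face is real with probability $1/(k+1)$, so $V\le n\theta\le n(k+1)\TOP$ always holds. Thus failures of \eqref{eq:faces} contribute at most $\TOP$ to $\E[V]$. Assume \eqref{eq:faces} and $\theta>0$ from now on, and put $B=S\cap C_L[P]$ and $G=X\cap C_L[P]$.

\begin{claim}\label{cl:lonely}
At most $2r$ bids of $G$ are uncovered.
\end{claim}

\begin{proof}
Let $H$ be the set of faces in $C_L[P]$. By \eqref{eq:faces}, every face $e$ has $c(e,H)\le(k+1)(c(e,B)+\eta_0n)$. Sum this over $e\in B$ and over $e\in H$, and combine the two bounds. With \eqref{eq:sparse} we get
\[
c(H)\le(k+1)^2\big(c(B)+2\eta_0n^2\big)\le3(k+1)^2n^2/\Gamma^2=o(n^2).
\]
Any $d+1$ lonely faces of buyer $i$ have linearly independent $j$-th components for each $j\ne i$. Since $2(d+1)>2d+1$, two such groups from different buyers contain a conflicting pair.

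Suppose $H$ had at least $(2d+1)n$ lonely faces. Discarding at most $d$ per buyer, we could form $n$ disjoint groups, with at most $k+1$ from any one buyer. Then $c(H)\ge n(n-k-1)$, a contradiction. So by \eqref{eq:faces}, the number of lonely bids in $G$ is at most $(2d+1)n/(k+1)+\eta_0n\le2r$.
\end{proof}

Apply Claim~\ref{cl:guard} with $m=n$, as in the proof of Claim~\ref{cl:listed}. The guard rejects at most $r/2$ bids of $G$. Each bid of $G$ has its buyer in $P^*$ with probability $1/2$. By Claim~\ref{cl:lonely},
\[
\ALG_2\ge\tfrac12\big(\hw(G)-2\theta r\big)-\tfrac12\theta r .
\]
Also, \eqref{eq:faces} gives $V=\hw(B)\le\hw(G)+\theta r$. Hence $V\le2\,\ALG_2+4\theta r$. Taking expectations and adding the failure event, $\E[V]\le2\,\E[\ALG_2]+5\,\TOP$. Lemma~\ref{lem:certificate} now yields
\[
\E[\OPT(X)]=\E[\OPT(S)]\le13\,\TOP+4\,\E[\ALG_2]\le78\,\E[\ALG_1]+4\,\E[\ALG_2].
\]
This proves part~(ii) of Theorem~\ref{thm:googol}. \qed

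\section{Open Problems and Future Directions}

We have shown that the reduction of \cite{DKL24} needs its pointwise hypothesis, and that its loss is optimal up to a constant. For independent samples, the exponents in Theorems~\ref{thm:hierarchy} and~\ref{thm:polylog} do not match. Does a constant-competitive two-sample algorithm always yield an $O(\log n)$-competitive single-sample algorithm? Our markets also have buyer-specific classes and very many items. It would be interesting to find a hierarchy with one class shared by all buyers, or with polynomially many items.

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:encoding}}\label{app:encoding}

An \emph{outcome} is a triple $o=(\pi,A,y)$, where $\pi$ is a plan, $A\in\pi$, and $y\in A$. Two outcomes are \emph{compatible} if they have the same plan and one of their sets strictly contains the other. Create an item $\{o,o'\}$ for each incompatible pair, including the case $o=o'$. Let $M_o$ be the set of items that contain $o$. Then $M_o$ and $M_{o'}$ are disjoint exactly when $o$ and $o'$ are compatible.

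A bid with element $y$ and weight $w$ values a bundle at $w$ if it contains $M_o$ for some outcome $o$ with last coordinate $y$. It values all other bundles at zero. The item $\{o\}$ lies in no $M_{o'}$ with $o'\ne o$, so distinct bids of positive weight give distinct nonzero valuations.

Consider a selection algorithm with plan $\pi$. When it accepts $y$, allocate $M_{(\pi,A,y)}$, where $A$ is the accepted set including $y$. These bundles are disjoint and give the same welfare.

Conversely, consider an allocation algorithm. Whenever a buyer receives positive value, accept her bid and choose an outcome that witnesses this value. The chosen outcomes have disjoint bundles, so they are pairwise compatible. They therefore share the plan of the first one, and the largest of their sets contains all accepted elements. By downward closure, the accepted set belongs to that plan. The same two translations apply offline. \qed

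\subsection{Proof of Lemma~\ref{lem:routes}}\label{app:routes}

We show that each property holds at all levels with probability $1-o(1)$. Write $\lambda_\ell=b_\ell R_\ell$. This increases with $\ell$, and $\lambda_0=\omega(\log n)$.

\head{Part (a).} The expected number of routes of level $\ell$, over all trees, is at most $n^3\sum_{s\le R_\ell}2^{b_\ell s}\le2n^32^{\lambda_\ell}$. By Markov's inequality, with probability $1-O(L/n)$ every level $\ell$ has at most $n^42^{\lambda_\ell}$ routes. Then $|\cP_\ell|\le(L+1)(R+1)^2n^42^{\lambda_\ell}\le2^{2\lambda_\ell}$.

\head{Part (b).} Fix $\ell$ and $\phi$. Given some earlier routes, the \emph{new part} of a route is what remains after deleting the longest prefix that it shares with an earlier route of the same tree. Call the route \emph{heavy} if the product of $\phi$ over its new part exceeds $2^{3\lambda_\ell}$.

We bound the expected number of $n$-tuples of level-$\ell$ routes in which each route is heavy relative to its predecessors. Given the predecessors, there are at most $n^3+nR\le2n^3$ choices of tree and shared prefix. A new part of length $s$ requires $s$ marks that no predecessor required, and so contributes a factor $p_\ell^s$. The sum of these factors over all heavy new parts is at most
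\[
2^{-3\lambda_\ell}\sum_{s\le R_\ell}\Big(p_\ell\sum_i\phi(i)\Big)^s\le2^{-3\lambda_\ell}\sum_{s\le R_\ell}2^{2b_\ell s}\le2\cdot2^{-\lambda_\ell}.
\]
So the expected number of tuples is at most $(4n^32^{-\lambda_\ell})^n$. There are at most $n^{2n}$ choices of $\phi$. Hence, with probability $1-o(1)$, no such tuple exists for any $\ell$ and $\phi$.

Now fix $\phi$. At each level, greedily select heavy routes until none remains. This selects fewer than $n$ routes per level. Let $\cL$ consist of the empty set and the buyer sets of all segments of the selected routes. Then $|\cL|\le(L+1)n(R+1)^2\le n^2$.

Let $P\in\cP_\ell$ be a segment of a route of level $\ell'\le\ell$. Let $P'$ be the part of $P$ in the prefix that this route shares with the selected routes. Then $P'\in\cL$, and $P\setminus P'$ lies in the new part. Since $\phi\ge1$, its product over $P\setminus P'$ is at most $2^{3\lambda_{\ell'}}\le2^{3\lambda_\ell}$.

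\head{Part (c).} Fix an input and a tree. Each eligible arrival examines a mark that has not been examined before. So the stated property can fail only if $\lceil8R_\ell/p_\ell\rceil$ independent trials of success probability $p_\ell$ have fewer than $R_\ell$ successes. By Chebyshev's inequality, this has probability at most $1/4$. The trees are independent, so by Hoeffding's inequality more than half of them fail with probability at most $\exp(-n^3/8)$. A union bound over the levels and the at most $2^{n^2}$ inputs completes the proof. \qed

\subsection{Proof of Claim~\ref{cl:typical}}\label{app:typical}

There are $n^{O(1/\eta_0)}$ descriptions. For each one, the containers, the costs, and the list $\cL$ are determined by the samples of the buyers in $I\cup\{i_0\}$. We always condition on all draws of these buyers.

\head{Condition (T1).} Fix the description, the position of $P'$ in the list, and either $a$ or the position of $e$ in $S\cup X$. In the latter case, also condition on the draws of the buyer of $e$. Now $T$ is fixed. The conditioned buyers contribute at most $1/\eta_0+2\le\eta_0R/2$ in absolute value to $|S\cap T|-|X\cap T|$. The other buyers of $P'$ contribute at most $R$ independent terms in $[-1,1]$, each with mean zero. By Hoeffding's inequality, the failure probability is at most
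\[
2\exp(-\eta_0^2R/8)\le2\exp(-\eta_0^{-2}/8).
\]
There are $n^{O(1/\eta_0)}$ such events and $1/\eta_0\ge\Gamma^3$, so their total probability is $o(n^{-2})$.

\head{Condition (T2).} Fix the description, the index $a$, and, where relevant, the position of $e$ or the buyers of $Q$. Conditioning on the draws of at most $2R$ buyers fixes $T$. Each of the three counts is a sum of indicators, one per buyer, and each indicator depends only on that buyer's draws. The conditioned buyers shift the count from its nominal mean by at most $2R\le n^{2/3}/2$. So each count fails with probability at most $2\exp(-n^{1/3}/2)$. There are $n^{O(R)}=\exp(n^{o(1)})$ such events, so their total probability is $o(n^{-2})$.

\head{Condition (T3).} Fix the description and $P\in\cP_\ell$, and let $\zeta$ be the total cost in question. By independence,
\[
\E[2^{\zeta}]\le\prod_{i\in P\setminus P'}\phi(i)\le2^{3b_\ell R_\ell}.
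\]
Hence $\Pr[\zeta>6b_\ell R_\ell]\le2^{-3b_\ell R_\ell}$. By Lemma~\ref{lem:routes}(a), the description violates (T3) with probability at most $2^{-b_\ell R_\ell}\le2^{-\eta_0^{-4}}$. Summing over the descriptions again gives $o(n^{-2})$. \qed

\end{document}
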